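\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tU}{\widetilde U}
\newcommand{\bF}{\overline F}
\newcommand{\dd}{\,\mathrm{d}}

\title{The exact refinement gap for assortment optimization\\ under independent random utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
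In the refined assortment problem a firm may lower the utilities of its products, whereas in the traditional problem it can only withdraw them. \citet{bst} proved that the two problems have the same value under the perception-adjusted Luce model (PALM), and asked how large the gap is in models where they differ. We determine the gap for independent random utilities. Fix a continuous noise distribution $F$, allow each product its own location and scale, and allow the outside option any distribution. We prove that the worst-case ratio of refined to traditional revenue is exactly $\max\{2,\kappa(F)\}$, where $\kappa(F)$ is an explicit quantity that equals one precisely when $F$ has a monotone hazard rate. In this setting the ratio is therefore $2$ for normal, Gumbel and exponomial noise, and unbounded for Student, Pareto and lognormal noise. Under a monotone hazard rate, we also give an explicit randomized rounding that recovers half of any refined revenue. Adding any number of perception levels, as in the PALM, increases the worst-case ratio by at most one.
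\end{abstract}

\section{Introduction}

A firm that sells substitutable products at fixed prices may gain by not offering a cheap product, since some of its buyers will switch to more profitable ones. Choosing which products to offer is the \emph{traditional assortment problem}. Withdrawal is not the only way to redirect demand. The firm can also delay a product's delivery, attach restrictions to it, or make it harder to find. \citet{bfg} modeled these practices by the \emph{refined assortment problem}, in which the utility of each product may be lowered by any amount. We call the ratio of the two optimal revenues the \emph{refinement gap}. It measures what a firm can gain by making its products worse, and it is also the integrality gap of a natural continuous relaxation of the assortment problem.

The gap is one under the multinomial logit model (MNL), and can be as large as the number of products under mixtures of MNL models \citep{bfg}. Recently, \citet{bst} proved that it is also one under the perception-adjusted Luce model (PALM) of \citet{est}. This settled a conjecture of \citet{flores} on the structure of optimal assortments. Their proof depends on the Luce formula, and they close by asking about other choice models and about the size of the gap when the refinement is not exact.

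In this paper we answer the latter question for independent random utilities. Suppose that product $g$ has utility $v_g+\sigma_g\varepsilon_g$, where the $\varepsilon_g$ are independent with a continuous distribution function $F$, and that the outside option has an arbitrary independent utility. With $\bF=1-F$, define
\begin{equation}\label{eq:kappa}
 \kappa(F)=\sup\left\{\frac{\bF(y+s)\,\bF(x)}{\bF(x+s)\,\bF(y)}\;:\;x\le y,\ s\ge0,\ \bF(y+s)>0\right\}\in[1,\infty].
\end{equation}
We prove that the supremum of the refinement gap over all such instances is exactly
\[
 \max\{2,\kappa(F)\}.
\]
The noise distributions in common use have $\kappa(F)=1$. Thus, under the independent probit model, the heteroscedastic extreme value model \citep{bhat} and the exponomial model \citep{as}, degrading products can at most double the optimal revenue, whatever the number of products and the spread of their prices. Equivalently, improving products can never cost the firm more than half of its optimal revenue.

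The upper bound follows from a comparison theorem that covers more than additive changes in utility. We use it to bound the gap in two sequential choice models. One is the extension of the PALM to general noise. The other is the optimal search model of \citet{weitzman}, where the firm may raise search costs.

\subsection{Related literature}

\paragraph{Related results: refined assortments.}
Revenue-ordered assortments are optimal under the MNL \citep{tvr}. For every regular choice model they earn at least a $1/(1+\ln(r_{\max}/r_{\min}))$ fraction of the optimum, where $r_{\max}$ and $r_{\min}$ are the extreme product revenues \citep{bj}. \citet{bfg} extended this guarantee to the refined optimum. They also proved a tight gap of $2$ for the random consideration set model, and our lower bound of $2$ adapts their example. The profitability of damaged goods was studied by \citet{dm}. In multi-product mechanism design, \citet{hr} showed that optimal revenue can fall when valuations rise, and \citet{rw} bounded the loss by a constant factor for independent items. The seller chooses prices in these last three papers, while here prices are fixed.

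\paragraph{Related results: prophet inequalities.}
The closest earlier bound is due to \citet{gb}. They consider a clairvoyant firm, which sells each consumer the most profitable product that she prefers to the outside option. When utilities are independent and the outside option is \emph{deterministic}, the classical prophet inequality shows that this firm earns at most twice the traditional optimum, and so the refinement gap is at most $2$. They obtain the same factor for the MNL and some of its relatives. Standard random utility models have a random outside option, however, and we show that the clairvoyant bound is then arbitrarily loose even for the probit model with equal variances. A related obstacle arises in delegated choice, where threshold menus give a constant-factor approximation with a fixed outside option but not with a random one \citep{kpt}. We are not aware of an earlier constant bound on the refinement gap for the probit model.

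From the prophet inequality literature \citep{sc,kw} we borrow the device of splitting a payoff into its parts below and above a threshold.

\subsection{Paper outline and proof strategy}

Section~\ref{sec:model} defines the two problems and isolates the property of a lowered utility that we need, which is that its tail ratio to the original utility is almost decreasing. Section~\ref{sec:gap} proves the formula. After scaling the traditional optimum to be at most one, we study the excess of a product's payoff over one. We first bound a discounted sum of the excesses of \emph{all} products, including those that the consumer does not choose. We transfer this bound to the refined utilities by withdrawing products at random. We then apply it to every truncation of the refined utilities and integrate over the truncation point, which removes the discounts. Section~\ref{sec:applications} treats rounding and the two sequential models, and Section~\ref{sec:conclusion} lists open questions.

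\section{Assortment Optimization under Independent Random Utilities}\label{sec:model}

\subsection{Traditional assortment optimization}

Let $X$ be a finite set of products, where product $g$ has revenue $r_g\ge0$. We write $\E[Z;A]$ for $\E[Z\mathbf 1_A]$ and $x^+$ for $\max\{x,0\}$.

\begin{definition}[Independent random utilities]
A \emph{utility profile} is a family $U=(U_g)_{g\in X}$ of independent random variables with values in $\R\cup\{-\infty\}$ and no atoms in $\R$. The outside option has a real-valued utility $U_0$ with an arbitrary distribution, independent of every profile considered. When $S\subseteq X$ is offered, product $g\in S$ is bought with probability
\[
 q_g(U,S)=\Prb\bigl(U_g>U_0\text{ and }U_g>U_h\text{ for all }h\in S\setminus\{g\}\bigr).
\]
For $g\notin S$ we set $q_g(U,S)=0$.
\end{definition}

The value $-\infty$ represents a product that is unavailable. The expected revenue and the traditional optimum are
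\[
 \Rev(U,S)=\sum_{g\in S}r_g\,q_g(U,S),\qquad \OPT(U)=\max_{S\subseteq X}\Rev(U,S).
\]
The model is \emph{regular}: removing products does not decrease the purchase probability of any product that remains.

It is convenient to integrate out the outside option. Define the \emph{payoff} of product $g$ at utility $t$ by
\[
 w_g(t)=r_g\,\Prb(U_0<t).
\]
This function is bounded, nondecreasing and left-continuous, and tends to $w_g(-\infty)=0$ as $t\to-\infty$. The \emph{leader} of $S$ is the product in $S$ with the largest finite utility. When it exists, it is almost surely unique. By independence, $\Rev(U,S)$ is the expected payoff of the leader, counted as zero when there is none.

\subsection{Refined assortment optimization}

Let $F$ be a continuous distribution function on $\R$. An \emph{$F$-instance} consists of a product set, revenues, an outside option, and utilities
\[
 U_g=v_g+\sigma_g\varepsilon_g,\qquad v_g\in\R,\quad\sigma_g>0,
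\]
where the $\varepsilon_g$ are independent with distribution $F$. In the refined problem the firm chooses $d_g\in[0,\infty]$ and replaces $U_g$ by $U_g-d_g$. Revenues do not change. Ordinary assortments correspond to choices with every $d_g\in\{0,\infty\}$.

\begin{definition}[Refinement gap]
The \emph{refinement gap} of an instance with $\OPT(U)>0$ is the ratio $\sup_d\Rev(U-d,X)/\OPT(U)$. Its supremum over all $F$-instances is denoted by $\Gamma(F)$.
\end{definition}

We say that $F$ has a \emph{monotone hazard rate} if $\bF$ is log-concave. This holds if and only if, for every $s\ge0$, the ratio $\bF(t+s)/\bF(t)$ is nonincreasing where it is defined, that is, if and only if $\kappa(F)=1$. Every distribution with a log-concave density has this property \citep{bb}. Examples are the normal, Gumbel, logistic and uniform distributions, and the negative of an exponential variable, which gives the exponomial model.

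At the other extreme, $F$ is \emph{long-tailed} if $\bF>0$ and $\bF(y+s)/\bF(y)\to1$ as $y\to\infty$ for every $s$. Student, Pareto and lognormal distributions are long-tailed. Letting $y\to\infty$ and then $s\to\infty$ in \eqref{eq:kappa} shows that $\kappa(F)=\infty$ in this case. All intermediate values also occur. For example, if the hazard rate is one on $(0,\lambda)\cup(2\lambda,\infty)$ and zero elsewhere, then $\kappa(F)=\exp(\lambda)$.

Every refined revenue is at most the clairvoyant revenue $\E[\max_g r_g\mathbf 1\{U_g>U_0\}]$. The next proposition explains why we cannot use this bound.

\begin{proposition}\label{prop:clairvoyant}
With $n$ products and independent standard normal noise on all alternatives, including the outside option, the clairvoyant revenue can be arbitrarily close to $n\,\OPT(U)$.
\end{proposition}

\begin{proof}
Let $U_0=\varepsilon_0$ and $U_g=-3^gL+\varepsilon_g$ for $g=1,\dots,n$. Put $A_g=\{U_g>U_0\}$ and $r_g=1/\Prb(A_g)$, and let $L\to\infty$. For $h>g$ we have $\Prb(A_h)/\Prb(A_g)\to0$. The clairvoyant revenue lies between $\sum_gr_g(\Prb(A_g)-\sum_{h>g}\Prb(A_h))$ and $n$, and so tends to $n$.

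The variables $U_g+U_0$ and $U_g-U_0$ are independent, and conditional on $A_g$ the second tends to zero in probability. Hence $U_g+3^gL/2$ is bounded in probability conditional on $A_g$. For $h<g$, the utility $U_h$ is independent of $(U_0,U_g)$ and has mean at least $-3^gL/3$, so $\Prb(U_g>U_h\mid A_g)\to0$. In any assortment, the product of smallest index therefore earns at most one and the others earn $o(1)$. Since each singleton earns one, $\OPT(U)\to1$.
\end{proof}

\subsection{From lowered utilities to tail ratios}

\begin{definition}[$K$-reduction]\label{def:reduction}
Let $K\ge1$. A utility profile $\tU$ is a \emph{$K$-reduction} of $U$ if, for every product $g$, we have $\Prb(\tU_g>t)\le\Prb(U_g>t)$ for all $t\in\R$, and the tail ratio
\[
 \rho_g(t)=\frac{\Prb(\tU_g>t)}{\Prb(U_g>t)}\qquad(\text{with }0/0=0)
\]
satisfies $\rho_g(y)\le K\rho_g(x)$ whenever $x\le y$.
\end{definition}

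For $K=1$ this is the hazard rate order \citep{ss}. A $K$-reduction is also a $K'$-reduction for every $K'\ge K$. The class of $K$-reductions is larger than the class of additive refinements, and it has two closure properties that our proof needs.

\begin{proposition}\label{prop:closure}
\leavevmode
\begin{enumerate}
\item[(i)] In an $F$-instance with $\kappa(F)<\infty$, every profile $U-d$ is a $\kappa(F)$-reduction of $U$.
\item[(ii)] A $K$-reduction $\tU$ of $U$ remains one if a coordinate $\tU_g$ is replaced by $-\infty$, or is conditioned on an event $\{\tU_g\le t\}$ of positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}
A coordinate equal to $-\infty$ has $\rho_g\equiv0$, which satisfies the definition. If $d_g<\infty$, then $\rho_g(v_g+\sigma_gu)=\bF(u+s)/\bF(u)$ with $s=d_g/\sigma_g$, so (i) follows from \eqref{eq:kappa}. Conditioning on $\{\tU_g\le t\}$ multiplies each nonzero tail probability $\Prb(\tU_g>y)$ by
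\[
 \frac{1}{1-\Prb(\tU_g>t)}\left(1-\frac{\Prb(\tU_g>t)}{\Prb(\tU_g>y)}\right)^{+}.
\]
This factor is at most one and is nonincreasing in $y$, which proves (ii).
\end{proof}

\section{The Refinement Gap}\label{sec:gap}

Our main result is the following.

\begin{theorem}[Exact refinement gap]\label{thm:main}
For every continuous distribution function $F$,
\[
 \Gamma(F)=\max\{2,\kappa(F)\}.
\]
If $F$ has a monotone hazard rate, the value $2$ is approached with two products and an outside option from the same location-scale family. If $F$ is long-tailed, the supremum of the gap over $F$-instances with $n$ products is $n$.
\end{theorem}

The upper bound is a special case of the next theorem, in which the products need not share a noise distribution.

\begin{theorem}[Comparison theorem]\label{thm:comparison}
Let $K\ge2$ and let $\tU$ be a $K$-reduction of the utility profile $U$. Then
\[
 \Rev(\tU,X)\le K\,\OPT(U).
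\]
\end{theorem}

Subsection~\ref{ss:excess} proves two lemmas, which Subsection~\ref{ss:comparison} uses to establish Theorem~\ref{thm:comparison}. The matching instances are constructed in Subsection~\ref{ss:main}.

\subsection{Bounds on the discounted excess}\label{ss:excess}

We split each payoff as $w_g=m_g+e_g$, where
\[
 m_g(t)=\min\{w_g(t),1\},\qquad e_g(t)=(w_g(t)-1)^+,
\]
and call $e_g$ the \emph{excess}. Both functions are nondecreasing. Let
\[
 a_g=\sup\{t\in\R:w_g(t)\le1\}\in(-\infty,\infty].
\]
By left-continuity, $w_g(t)>1$ if and only if $t>a_g$.

We will repeatedly use the following fact. Suppose that $Y$ and $Y'$ have no atoms in $\R$, and that $f\ge0$ is nondecreasing and vanishes on $[-\infty,a]$. Then, for any $\lambda\ge0$,
\begin{equation}\label{eq:layer}
 \Prb(Y>t)\le\lambda\,\Prb(Y'>t)\ \text{ for all }t>a
 \quad\Longrightarrow\quad \E f(Y)\le\lambda\,\E f(Y').
\end{equation}
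Indeed, each set $\{f>c\}$ with $c\ge0$ is empty or a half-line contained in $(a,\infty)$, and we integrate over $c$.

\begin{lemma}\label{lem:cascade}
Let $Y$ be a utility profile with $\OPT(Y)\le1$, and put $\beta_h(t)=\E[1-m_h(Y_h);Y_h>t]$. Then
\begin{equation}\label{eq:cascade}
 \sum_{g\in X}\E\Bigl[e_g(Y_g)\prod_{h\ne g}\bigl(1-\beta_h(Y_g)\bigr)\Bigr]\le1.
\end{equation}
\end{lemma}

\begin{proof}
For $S\subseteq X$ and $t\in\R\cup\{\infty\}$, define
\[
 N_S=\sum_{g\in S}e_g(Y_g)\prod_{h\in S:\,Y_h>Y_g}m_h(Y_h),
 \qquad A_S(t)=\{Y_g\le t\text{ for all }g\in S\}.
\]
By independence, the left side of \eqref{eq:cascade} is $\E N_X$. It therefore suffices to prove that
\begin{equation}\label{eq:induction}
 \E[N_S;A_S(t)]\le\Prb(A_S(t))\qquad\text{for all }S\text{ and }t.
\end{equation}
We use induction on $|S|$. The claim is trivial for $S=\emptyset$.

Suppose first that $t<\infty$ and $w_g(t)\le1$ for some $g\in S$. On $A_S(t)$, product $g$ has no excess and can only discount the other terms, so $N_S\le N_{S\setminus\{g\}}$. Independence and the induction hypothesis give
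\[
 \E[N_S;A_S(t)]\le\Prb(Y_g\le t)\,\E[N_{S\setminus\{g\}};A_{S\setminus\{g\}}(t)]\le\Prb(A_S(t)).
\]

In the remaining case, either $t=\infty$ or $w_g(t)>1$ for all $g\in S$. If $S$ has no leader, then $N_S=0$. If $g$ is the leader and $Y_g=u$, then
\[
 N_S=e_g(u)+m_g(u)N_{S\setminus\{g\}}.
\]
Given $Y_g=u\in\R$, the event that $g$ leads is almost surely $A_{S\setminus\{g\}}(u)$. We apply the induction hypothesis to $S\setminus\{g\}$ at the point $u$ and use $e_g+m_g=w_g$ to obtain
\[
 \E[N_S;A_S(t)]\le\sum_{g\in S}\E[w_g(Y_g);\ g\text{ leads }S,\ Y_g\le t].
\]
The right side is the part of $\Rev(Y,S)$ earned on $A_S(t)$. Outside this event the leader has utility above $t$, and hence payoff above one. So the right side is at most
\[
 \Rev(Y,S)-\bigl(1-\Prb(A_S(t))\bigr)\le\Prb(A_S(t)).
\]
This proves \eqref{eq:induction}.
\end{proof}

The next lemma turns \eqref{eq:cascade} into an inequality that involves only the refined utilities.

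\begin{lemma}\label{lem:transfer}
Suppose that $\OPT(U)\le1$ and that $\tU$ is a $K$-reduction of $U$. Put $C_h(t)=\E[K-m_h(\tU_h);\tU_h>t]$. Then
\begin{equation}\label{eq:transfer}
 \sum_{g\in X}\E\Bigl[e_g(\tU_g)\prod_{h\ne g}\bigl(1-C_h(\tU_g)\bigr)^+\Bigr]\le1.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_g=\sup_{t>a_g}\rho_g(t)\in[0,1]$, with $p_g=0$ if $a_g=\infty$. Using independent coins, set $Y_g=U_g$ with probability $p_g$ and $Y_g=-\infty$ otherwise. Each $\Rev(Y,S)$ is an average of revenues of ordinary assortments under $U$. Hence $\OPT(Y)\le1$ and Lemma~\ref{lem:cascade} applies to $Y$.

We claim that
\begin{equation}\label{eq:betaC}
 \beta_h(t)\le C_h(t)\qquad\text{for all }h\in X\text{ and }t\in\R.
\end{equation}
If $t>a_h$, then $\beta_h(t)=0\le C_h(t)$. If $t\le a_h$, then Definition~\ref{def:reduction} gives $p_h\le K\rho_h(t)$, and so
\begin{align*}
 \beta_h(t)&=p_h\,\E[1-m_h(U_h);U_h>t]\\
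 &\le K\,\Prb(\tU_h>t)-K\rho_h(t)\,\E[m_h(U_h);U_h>t].
\end{align*}
The same definition gives $\Prb(\tU_h>y)\le K\rho_h(t)\Prb(U_h>y)$ for all $y>t$. By \eqref{eq:layer} with $f=m_h\mathbf 1_{(t,\infty)}$,
\[
 \E[m_h(\tU_h);\tU_h>t]\le K\rho_h(t)\,\E[m_h(U_h);U_h>t].
\]
These two estimates prove \eqref{eq:betaC}.

Now let $f_g=e_g\prod_{h\ne g}(1-\beta_h)$. This function is nonnegative and nondecreasing, and vanishes on $[-\infty,a_g]$. By the choice of $p_g$, we have $\Prb(\tU_g>t)\le\Prb(Y_g>t)$ for $t>a_g$. Using \eqref{eq:betaC}, \eqref{eq:layer} and \eqref{eq:cascade} in turn, we bound the left side of \eqref{eq:transfer} by
\[
 \sum_g\E f_g(\tU_g)\le\sum_g\E f_g(Y_g)\le1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}\label{ss:comparison}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Divide all revenues by an arbitrary number $\tau>\OPT(U)$. It then suffices to show that $\OPT(U)\le1$ implies $\Rev(\tU,X)\le K$.

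Write $G_h(t)=\Prb(\tU_h\le t)$. This function is continuous on $\R$, and all integrals against $\mathrm dG_h$ below are over subsets of $\R$. For real $s$ and $s\le t\le\infty$, define
\begin{equation}\label{eq:psi}
\begin{aligned}
 \psi_h(s,t)&=\Bigl(G_h(t)-\int_s^t(K-m_h)\dd G_h\Bigr)^+\\
 &=\Bigl(G_h(s)-\int_s^t(K-1-m_h)\dd G_h\Bigr)^+.
\end{aligned}
\end{equation}

We first show that, for every $S\subseteq X$ and $t\in\R\cup\{\infty\}$,
\begin{equation}\label{eq:truncated}
 \sum_{g\in S}\int_{-\infty}^te_g(s)\prod_{h\in S\setminus\{g\}}\psi_h(s,t)\dd G_g(s)\le\prod_{h\in S}G_h(t).
\end{equation}
If $G_h(t)=0$ for some $h\in S$, both sides vanish. Otherwise, replace $\tU_h$ by $-\infty$ for $h\notin S$, and condition it on $\{\tU_h\le t\}$ for $h\in S$. By Proposition~\ref{prop:closure}(ii), the resulting profile is a $K$-reduction of $U$. For this profile, and for $h\in S$ and $s\le t$, the factor $(1-C_h(s))^+$ equals $\psi_h(s,t)/G_h(t)$ by the first line of \eqref{eq:psi}. Applying Lemma~\ref{lem:transfer} and multiplying by $\prod_{h\in S}G_h(t)$ gives \eqref{eq:truncated}.

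Since $K\ge2$ and $m_h\le1$, the integrand in the second line of \eqref{eq:psi} is nonnegative. Hence $\psi_h(s,\cdot)$ is continuous and nonincreasing, starts from $\psi_h(s,s)=G_h(s)$, and satisfies
\[
 -\mathrm d_t\psi_h(s,t)\le(K-1-m_h(t))\dd G_h(t)
\]
as measures. The product rule for continuous functions of bounded variation now gives, for each $g$ and $s$,
\begin{equation}\label{eq:product}
 \prod_{h\ne g}G_h(s)\le\prod_{h\ne g}\psi_h(s,\infty)
 +\sum_{j\ne g}\int_s^\infty(K-1-m_j(t))\prod_{h\ne g,j}\psi_h(s,t)\dd G_j(t).
\end{equation}

Multiply \eqref{eq:product} by $e_g(s)$, integrate against $\mathrm dG_g(s)$, and sum over $g$. The first term on the right contributes at most one, by \eqref{eq:truncated} with $S=X$ and $t=\infty$. In the other terms all integrands are nonnegative, so we may exchange the order of integration and apply \eqref{eq:truncated} with $S=X\setminus\{j\}$. This yields
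\[
 \sum_g\int e_g\prod_{h\ne g}G_h\dd G_g
 \le1+\sum_j\int(K-1-m_j)\prod_{h\ne j}G_h\dd G_j.
\]
Moving the terms containing $m_j$ to the left, we conclude that
\[
 \Rev(\tU,X)=\sum_g\int(e_g+m_g)\prod_{h\ne g}G_h\dd G_g
 \le1+(K-1)\sum_j\int\prod_{h\ne j}G_h\dd G_j.
\]
The last sum is the probability that $X$ has a leader under $\tU$, so the right side is at most $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:closure}(i) and Theorem~\ref{thm:comparison} give $\Gamma(F)\le\max\{2,\kappa(F)\}$.

To see that $\Gamma(F)\ge2$, fix $\pi\in(0,1)$ and choose $y$ with $\bF(y)=\pi$. For $\eta>0$, let
\[
 U_0=\eta^2\varepsilon_0,\qquad U_1=\eta^{-1}+\eta^2\varepsilon_1,\qquad U_2=\varepsilon_2-y,
 \qquad r_1=1,\quad r_2=1/\pi.
\]
As $\eta\to0$, product $1$ is bought with probability tending to one whenever it is offered, and product $2$ alone is bought with probability tending to $\pi$. Thus $\OPT(U)\to1$. Now lower the utility of product $1$ to $\eta+\eta^2\varepsilon_1$. In the limit the consumer buys product $2$ if $\varepsilon_2>y$, and product $1$ otherwise. The refined revenue tends to $2-\pi$, and $\pi$ is arbitrary.

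Next we show that $\Gamma(F)\ge\kappa(F)$. The ratio in \eqref{eq:kappa} is one when $x=y$, so fix $x<y$ and $s\ge0$ with $\bF(y+s)>0$. For $\delta,\eta\in(0,1)$ and $g=1,\dots,n$, let
\[
 U_g=\eta^g(\varepsilon_g-x),\qquad r_g=\delta^{1-g},\qquad\theta_g=\eta^g(y-x).
\]
Let $U_0$ be supported on $\theta_1>\dots>\theta_n>0$, with $\Prb(U_0\le\theta_g)=\delta^{g-1}$. Setting $\theta_0=\infty$, we have $w_g=1$ on $(\theta_g,\theta_{g-1})$, $w_g\le\delta$ on $(0,\theta_g]$, and $w_g=0$ on $(-\infty,0]$.

Fix an assortment $S$ and a realization of the noise. If no $g\in S$ has $\varepsilon_g>x$, the payoff is zero. Otherwise, for all sufficiently small $\eta$, the leader is the smallest such $g$. Its payoff is then one if $\varepsilon_g>y$, and at most $\delta$ if not. Payoffs are bounded by $\delta^{1-n}$, so the reverse Fatou lemma gives
\[
 \limsup_{\eta\to0}\Rev(U,S)\le(\bF(y)+\delta)\sum_{i\ge0}F(x)^i=\frac{\bF(y)+\delta}{\bF(x)}.
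\]
Now take $d_g=\eta^gs$. The same description of the leader applies with $x+s$ and $y+s$ in place of $x$ and $y$. By Fatou's lemma,
\[
 \liminf_{\eta\to0}\Rev(U-d,X)\ge\bF(y+s)\sum_{i=0}^{n-1}F(x+s)^i.
\]
Letting $\delta\to0$, we see that the supremum of the gap over instances with $n$ products is at least
\begin{equation}\label{eq:finite}
 \frac{\bF(y+s)}{\bF(y)}\,\bF(x)\sum_{i=0}^{n-1}F(x+s)^i.
\end{equation}
As $n\to\infty$ the sum tends to $1/\bF(x+s)$, and \eqref{eq:finite} tends to the ratio in \eqref{eq:kappa}. Hence $\Gamma(F)\ge\kappa(F)$.

Finally, let $F$ be long-tailed and fix $n$. If we let $y\to\infty$, then $s\to\infty$, and then $x\to-\infty$, the expression \eqref{eq:finite} tends to $n$. The gap cannot exceed $n$, because a product earns no more in a refined solution than it does when offered alone at its full utility.
\end{proof}

\section{Rounding and Sequential Choice Models}\label{sec:applications}

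\subsection{From refined solutions to ordinary assortments}

The hypothesis of Theorem~\ref{thm:comparison} does not involve the revenues. A standard separation argument therefore converts it into a guarantee for the sales of every product.

\begin{corollary}\label{cor:sales}
Let $K\ge2$ and let $\tU$ be a $K$-reduction of $U$. There is a random assortment $\mathbf S$, drawn independently of the utilities, such that
\[
 \E\,q_g(U,\mathbf S)=\frac{q_g(\tU,X)}{K}\qquad\text{for every }g\in X.
\]
\end{corollary}

\begin{proof}
Let $r\in\R^X$, let $r^+$ be its positive part, and put $X^+=\{g:r_g>0\}$. Theorem~\ref{thm:comparison} and regularity give
\[
 r\cdot q(\tU,X)\le r^+\cdot q(\tU,X)\le K\max_S\,r^+\cdot q(U,S)\le K\max_S\,r\cdot q(U,S\cap X^+).
\]
Hence no hyperplane strictly separates $q(\tU,X)/K$ from the convex hull of the vectors $q(U,S)$.
\end{proof}

We may apply Theorem~\ref{thm:comparison} and this corollary after deleting the products that the refined solution withdraws. Both therefore remain valid under any constraint on the set of offered products that is closed under taking subsets, such as a cardinality or shelf-space constraint.

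For $1$-reductions, which include all refinements under a monotone hazard rate, the rounding can be made explicit. The firm withdraws products independently and then offers a revenue-ordered subset of those that remain.

\begin{theorem}[Revenue-ordered rounding]\label{thm:rounding}
Let $\tU$ be a $1$-reduction of $U$ with $R=\Rev(\tU,X)>0$. Index the products so that $r_1\ge\dots\ge r_n$, and keep each product $g$ independently with probability
\[
 p_g=\frac{\Prb(w_g(\tU_g)>R/2)}{\Prb(w_g(U_g)>R/2)}\qquad(\text{with }0/0=0).
\]
Then, for some $j$, offering the kept products among $1,\dots,j$ earns at least $R/2$ in expectation.
\end{theorem}

\begin{proof}
Scale the revenues so that $R=2$, and use the notation of Subsection~\ref{ss:excess}. Then $p_g=\rho_g(a_g)$, with $p_g=0$ if $a_g=\infty$. Suppose that the expected revenue is less than one for every $j$. For $\eta\in(0,1)$, let $Y_g=U_g$ with probability $(1-\eta)p_g$ and $Y_g=-\infty$ otherwise, independently. By continuity, $\Rev(Y,\{1,\dots,j\})<1$ for all $j$ when $\eta$ is small. Write $P_g(t)=\Prb(Y_g\le t)\ge\eta$.

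Let $M_j=\max_{g\le j}Y_g$. Let $Z_j$ be the payoff of the leader of $\{1,\dots,j\}$ if that payoff exceeds one, and zero otherwise. We claim that
\begin{equation}\label{eq:lower-tail}
 \E[1-Z_j;M_j\le t]\ge0\qquad\text{for all }j\text{ and all }t\in\R.
\end{equation}
This is trivial for $j=0$. If $w_j(t)>1$, then $Z_j>1$ on $\{M_j>t\}$ because of the revenue order, and the claim follows from $\E Z_j<1$. If $w_j(t)\le1$, then $Z_j\le Z_{j-1}$ on $\{M_j\le t\}$. The left side of \eqref{eq:lower-tail} is then at least $P_j(t)\,\E[1-Z_{j-1};M_{j-1}\le t]$, and the claim follows by induction.

Define
\[
 H(t)=\prod_hP_h(\max\{t,a_h\}),\qquad
 B(t)=\frac{\prod_hP_h(t)}{H(t)}=\prod_h\frac{P_h(\min\{t,a_h\})}{P_h(a_h)}.
\]
The function $1/H$ is bounded, continuous and nonincreasing, with limit one at $\infty$. So $1/H-1$ is a nonnegative mixture of indicators of half-lines $[-\infty,t]$, and \eqref{eq:lower-tail} gives
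\begin{equation}\label{eq:weighted}
 \E\left[\frac{1-Z_n}{H(M_n)}\right]\ge\E[1-Z_n]\ge1-\Rev(Y,X).
\end{equation}
We have $Z_n=0$ exactly when there is no leader or the leader $h$ has $Y_h\le a_h$. By the product rule, this event contributes
\[
 B(-\infty)+\sum_h\int_{-\infty}^{a_h}\frac{B}{P_h}\dd P_h=B(\infty)=1
\]
to the left side of \eqref{eq:weighted}. On the complementary event, $Z_n-1$ is the excess of the leader. Hence \eqref{eq:weighted} implies
\begin{equation}\label{eq:rounding}
 \Rev(Y,X)\ge\sum_g\int\frac{e_gB}{P_g}\dd P_g\ge\sum_g\E[e_g(Y_g)B(Y_g)]
 \ge(1-\eta)\sum_g\E[e_g(\tU_g)B(\tU_g)].
\end{equation}
The last step uses \eqref{eq:layer} and the fact that $\rho_g(t)\le p_g$ for $t>a_g$.

For $t<a_h$ we have $p_h\le\rho_h(t)$, and therefore $P_h(t)\ge\Prb(\tU_h\le t)$. For $t\ge a_h$, the factor of $B(t)$ indexed by $h$ equals one. It follows that $B(t)\ge\prod_{h\ne g}\Prb(\tU_h\le t)$ whenever $t>a_g$. The last sum in \eqref{eq:rounding} is thus at least the expected excess of the leader under $\tU$, which is at least $R-1=1$. Letting $\eta\to0$ contradicts our assumption for $j=n$.
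\end{proof}

\subsection{Perception levels}

The PALM extends to general noise in a direct way. Partition $X$ into ordered perception levels $X_1,\dots,X_k$, and let a product $g\in S\cap X_i$ be bought with probability
\begin{equation}\label{eq:perception}
 q_g(U,S)\prod_{j<i}\Bigl(1-\sum_{h\in X_j}q_h(U,S)\Bigr).
\end{equation}
Write $\Rev^{\mathrm P}(U,S)$ and $\OPT^{\mathrm P}(U)$ for the resulting revenue and traditional optimum. When all alternatives have Gumbel noise with a common scale, \eqref{eq:perception} is the PALM, and the refinement gap is one \citep{bst}.

\begin{theorem}\label{thm:perception}
Let $K\ge2$ and let $\tU$ be a $K$-reduction of $U$. For any number of perception levels,
\[
 \Rev^{\mathrm P}(\tU,X)\le(K+1)\,\OPT^{\mathrm P}(U).
\]
Consequently, the worst-case gap over $F$-instances with perception levels lies between $\Gamma(F)$ and $\Gamma(F)+1$.
\end{theorem}

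\begin{proof}
Fix $\tau>\OPT^{\mathrm P}(U)$, and first let $S$ contain only products with $r_g>\tau$. Let $c$ be the probability of no purchase under \eqref{eq:perception}. Every level is reached with probability at least $c$. As in the threshold proof of the prophet inequality,
\[
 \tau>\Rev^{\mathrm P}(U,S)\ge\tau(1-c)+c\sum_{g\in S}(r_g-\tau)\,q_g(U,S).
\]
Hence $c>0$ and $\sum_g(r_g-\tau)^+q_g(U,S)\le\tau$. By regularity, this inequality extends to every $S\subseteq X$. We apply Theorem~\ref{thm:comparison} with revenues $(r_g-\tau)^+$ and obtain
\[
 \Rev^{\mathrm P}(\tU,X)\le\sum_gr_g\,q_g(\tU,X)\le\tau+\sum_g(r_g-\tau)^+q_g(\tU,X)\le(K+1)\tau.
\]
Now let $\tau$ decrease to $\OPT^{\mathrm P}(U)$. The lower bound $\Gamma(F)$ comes from instances with one level.
\end{proof}

\subsection{Optimal search}

In the model of \citet{weitzman}, product $g$ is worth $V_g+W_g$ to the consumer, and she must inspect it before buying it. She knows $U_0$ and all the $V_g$ at the outset, and learns $W_g$ by paying a known search cost $c_g>0$. We assume that all these random variables are independent, that each $V_g$ has a continuous distribution, and that each $W_g$ is integrable. Define $z_g$ by $\E(W_g-z_g)^+=c_g$, and put
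\[
 U_g=V_g+\min\{W_g,z_g\}.
\]
A consumer who searches optimally buys, almost surely, the offered product with the largest $U_g$ if that value exceeds $U_0$, and otherwise buys nothing \citep{kww,armstrong,cdk}. The firm can redirect demand by raising search costs, and the next corollary bounds the gain from doing so.

\begin{corollary}
Suppose that each $V_g$ has a monotone hazard rate, while the $W_g$ have arbitrary integrable distributions. By raising search costs and withdrawing products, the firm can earn at most twice the revenue of the best assortment at the original costs. The factor $2$ is best possible.
\end{corollary}

\begin{proof}
Raising $c_g$ replaces $z_g$ by some $\tilde z\le z_g$, and hence replaces $U_g$ by $\tU_g=V_g+\min\{W_g,\tilde z\}\le U_g$. Let $\bF_g$ be the tail function of $V_g$. Consider the interval of values $t$ for which $\Prb(\tU_g>t)>0$. On this interval $\bF_g(t-\tilde z)>0$, and
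\begin{align*}
 \frac{\Prb(\tU_g>t)}{\bF_g(t-\tilde z)}&=\E\left[\frac{\bF_g(t-\min\{W_g,\tilde z\})}{\bF_g(t-\tilde z)}\right],\\
 \frac{\Prb(U_g>t)-\Prb(\tU_g>t)}{\bF_g(t-\tilde z)}&=\E\left[\frac{\bF_g(t-\min\{W_g,z_g\})}{\bF_g(t-\tilde z)}-1;\ W_g>\tilde z\right].
\end{align*}
By log-concavity, the first expression is nonincreasing in $t$, and the second is nonnegative and nondecreasing. Dividing the second by the first shows that $1/\rho_g-1$ is nondecreasing. To the right of the interval, $\rho_g=0$. Thus $\tU$ is a $1$-reduction of $U$, also after withdrawals, and Theorem~\ref{thm:comparison} applies with $K=2$.

If $W_g\equiv0$, then $U_g=V_g-c_g$, so raising costs is the same as additive refinement. The two-product instance of Subsection~\ref{ss:main} then shows that the factor cannot be improved.
\end{proof}

\section{Concluding remarks and future research}\label{sec:conclusion}

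We determined the worst-case refinement gap of every continuous noise distribution, for independent utilities with product-specific scales and an arbitrary outside option. The exactness that \citet{bst} found under the PALM is lost once Gumbel noise may have different scales. Under a monotone hazard rate, however, the gap is at most two, and at most three with perception levels. The proof replaces optimality conditions by an induction over subsets and truncations, and so needs no closed form for the choice probabilities.

Three questions remain open. First, our lower bounds use unequal scales, and the bound $\kappa(F)$ also uses a specially chosen outside option. For the probit model with equal variances we have proved only that the gap is at most $2$, and its exact value may be smaller. Second, we do not know whether the additional unit in Theorem~\ref{thm:perception} can be removed. Third, the results of \citet{bfg} on mixtures of MNL models show that independence cannot be dropped altogether. It would be useful to know which forms of correlation keep the gap bounded, and jointly normal utilities are a natural first case.

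\end{document}
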